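\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newcommand{\oo}[1]{{\cal O}(#1)}
\newcommand{\inp}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normtv}[1]{\|#1\|_{\rm TV}}
\newcommand{\eapp}{\epsilon_{\rm app}}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assump}{\textbf{Assumption}}

\begin{document}
\title{Nearly Minimax-Optimal Momentum Actor-Critic With Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Actor-critic algorithms with a linear critic are known to drive the expected squared policy gradient below $\epsilon$ with $\tilde{\cal O}(\epsilon^{-2})$ transitions of one Markovian trajectory.
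Variance reduction improves this order when the environment can be restarted, but its existing analysis on a continuing trajectory leaves an error floor.
We propose a recursive-momentum advantage actor-critic (RM-A2C) algorithm that never restarts.
When the value functions are linear in the features, RM-A2C needs $\oo{\epsilon^{-3/2}}$ transitions, with no floor and no logarithmic factor.
For general features, the same order holds up to logarithms and the approximation error of the critic.
We also prove that every algorithm needs $\Omega(\epsilon^{-3/2}/\log^{9/2}(1/\epsilon))$ transitions, even with two states, a known policy class, and a generative model.
Hence $3/2$ is the optimal exponent for finding a stationary policy parameter in a Markov decision process.
\end{abstract}

\begin{IEEEkeywords}
Actor-critic algorithms, minimax lower bound, recursive momentum.
\end{IEEEkeywords}

\section{Introduction}
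Reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) whose dynamics are available only through sampled transitions.
Policy-gradient methods ascend the expected discounted reward $J$ of a parametric policy \cite{Sutton1999,Baxter2001}, and actor-critic (AC) algorithms support the ascent with a learned value function \cite{Konda1999}.
Since $J$ is not concave, a common goal is an $\epsilon$-approximate stationary point, that is, a parameter $\hat v$ with $\E\norm{\nabla J(\hat v)}^2\le\epsilon$.
We quote all stationarity results in this convention.

Existing guarantees fall into two groups.
The first group controls the plain stochastic gradient, in double-loop \cite{Kumar2023}, two-timescale \cite{Wu2020}, or single-timescale form \cite{Olshevsky2023,Chen2023,Chen2025}.
Its best sample complexity on a Markovian trajectory is $\tilde{\cal O}(\epsilon^{-2})$.
Our starting point is the heavy-ball algorithm HB-A2C of Dong \emph{et al.} \cite{Dong2024}, which treats the linear critic as exact.
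Their main result bounds the averaged squared gradient and squared critic error by $\oo{K^{-1/2}}$ after $K$ frames, each of length of order $\log K$.
For finite MDPs, bounds on a different criterion, the optimality gap, are given in \cite{Kumar2026,Hamza2026}.

The second group uses recursive variance reduction \cite{Cutkosky2019} and needs about $\epsilon^{-3/2}$ episodes \cite{Xu2020,Huang2020,Barakat2023,Paczolay2026}.
These methods restart each episode from the initial distribution.
Without restarts, importance weights correct the actions of a frame but not its first state.
The closest work, by Dong, Wang, and Cui \cite{Dong2026}, studies importance-corrected momentum in this situation.
For normalized steps and a fixed frame length $T$, it bounds the unsquared gradient norm by an $\oo{K^{-1/3}}$ transient plus a floor.
The floor consists of an $\oo{1/T}$ frame bias and the mismatch between the stationary and discounted state distributions.
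That analysis does not require an exact critic, but an exact critic does not remove the mismatch.

Less is known about lower bounds.
The order $\epsilon^{-3/2}$ is optimal for mean-square smooth stochastic gradient oracles \cite{Arjevani2023}.
Paczolay \emph{et al.} \cite{Paczolay2026} obtain it for a policy-optimization oracle that hides states and actions and lets rewards depend on the parameter.
They point out that their bound does not apply directly to ordinary interaction with an MDP.
The MDP lower bound of \cite{Cesani2026} concerns the optimality gap.

\textbf{Contributions.}~We determine the optimal exponent under the standing assumptions of \cite{Dong2024}.
\begin{itemize}
\item We construct a policy-gradient estimator that, for linearly realizable value functions, is exactly unbiased from \emph{every} first state and for \emph{every} value of the critic parameter.
It uses a frame of constant expected length.
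\item The resulting RM-A2C algorithm improves the rate of \cite{Dong2024} from $\oo{K^{-1/2}}$ to $\oo{K^{-2/3}}$ for both the actor and the critic, and it has neither floor term of \cite{Dong2026}.
Without realizability, the rate is $\oo{K^{-2/3}\log^2K}$ plus a term proportional to the approximation error.
\item We prove that no algorithm using $N$ transitions can guarantee a squared gradient of smaller order than $N^{-2/3}/\log^3N$.
To our knowledge, this is the first lower bound with this exponent in which states, actions, and the whole policy class are visible.
\end{itemize}

\textbf{Notation:}
We write $w^\dag$ for the transpose, $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\normtv{\cdot}$ for the total mass of the absolute value of a signed measure.
The map $\proj_R$ projects onto the centered ball of radius $R$, and $x_+=\max\{x,0\}$.
The $\sigma$-field ${\cal F}_k$ records the history up to and including the first state of frame $k$.

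\section{Preliminaries}
\subsection{Problem description}
Let $({\cal S},{\cal A},\PP,r,\gamma)$ be an MDP with general state and action spaces, an unknown kernel $\PP$, a reward with $|r(s,a)|\le R_r$, and $\gamma\in(0,1)$.
Throughout, $\beta:=1-\gamma$.
A policy $\pi_v$ with actor parameter $v\in\R^{d_v}$ induces a state kernel $P_v$, a stationary distribution $\mu_v$, and the value function
\begin{equation}
V_v(s)=\E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s,\ \pi_v\Big].
\end{equation}
For a fixed distribution $\nu$ on $\cal S$, the objective is
\begin{equation}
J(v)=\beta\,\E_{s\sim\nu}[V_v(s)].
\end{equation}
The agent follows one trajectory and cannot reset it to $\nu$.

\subsection{Function approximation}
The critic approximates $V_v(s)$ by $\phi^\dag(s)w$, where $w\in\R^{d_w}$ and $\norm{\phi(s)}\le1$.
Along a trajectory, put $\phi_t=\phi(s_t)$, $r_t=r(s_t,a_t)$, and
\begin{equation}
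\Phi_t=\phi_t(\phi_t-\gamma\phi_{t+1})^\dag,\qquad
\delta_t(w)=r_t-(\phi_t-\gamma\phi_{t+1})^\dag w .
\end{equation}
Here $\delta_t(w)$ is the temporal-difference (TD) error.
The optimal critic $w_v^*$ solves $\E[\phi_0\delta_0(w)]=0$ under $\pi_v$ with $s_0\sim\mu_v$.
We call the critic \emph{realizable} if $V_v(s)=\phi^\dag(s)w_v^*$ for all $v$ and $s$, which is the setting of \cite{Dong2024}.
In general, the approximation error is
\begin{equation}
\eapp=\sup_v\max_{\mu\in\{\mu_v,\nu\}}\norm{V_v-\phi^\dag w_v^*}_{L^2(\mu)} .
\end{equation}

\begin{remark}
The algorithm uses $\nu$ only through $\bar\phi=\E_{s\sim\nu}[\phi(s)]$, which we take as known.
For a fixed initial state, $\bar\phi$ is the feature vector of that state.
\end{remark}

\section{Recursive-Momentum Actor-Critic for RL Tasks}
\subsection{Algorithm development}
We cut the trajectory into frames.
Frame $k$ has $T\ge0$ burn-in transitions followed by $\tau_k\ge1$ further transitions, where $\tau_k$ is drawn independently with $\Pr(\tau_k>t)=q^t$.
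All its actions follow $\pi_{v_k}$.
Omitting the index $k$ inside a frame, we write $O_k=[(s_t,a_t,s_{t+1})]_{t=-T}^{\tau_k-1}$.
The last state of a frame is the first state of the next.
A realizable critic will allow $T=0$.

\textbf{Inner optimization.}~Define weight vectors $\xi_t$ by
\begin{equation}\label{eq:weights}
M_0=I,\qquad M_{t+1}=M_t(I-\beta\Phi_t),\qquad \xi_t=\beta M_t\phi_t .
\end{equation}
Since new factors enter on the right, $\xi_t$ is a function of $s_0,\ldots,s_t$ alone.
It involves neither the policy parameter nor the noise in $\delta_t$.
For a parameter $v$, let
\begin{equation}
\omega_t(v)=\prod_{j=-T}^t\frac{\pi_v(a_j|s_j)}{\pi_{v_k}(a_j|s_j)},\qquad
\Psi_t(v)=\sum_{j=-T}^t\nabla\log\pi_v(a_j|s_j).
\end{equation}
The critic direction is
\begin{equation}\label{eq:g}
g(v,w;O_k)=\sum_{t=0}^{\tau_k-1}q^{-t}\omega_t(v)\,\delta_t(w)\,\xi_t .
\end{equation}
It is computed by starting at $x=0$ and applying $x\leftarrow(I-\beta\Phi_t)x+\beta q^{-t}\omega_t(v)\delta_t(w)\phi_t$ for $t=\tau_k-1,\ldots,0$.
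This is a TD sweep in reverse time.
The use of reverse order to decouple Markovian noise comes from reverse experience replay \cite{Agarwal2022}, and the factor $q^{-t}$ is the randomized truncation of \cite{Rhee2015}.

\textbf{Outer optimization.}~The stochastic policy gradient is
\begin{equation}\label{eq:H}
H(v,w;O_k)=\beta\sum_{t=0}^{\tau_k-1}q^{-t}\omega_t(v)\,(\bar\phi^\dag\xi_t)\,\delta_t(w)\,\Psi_t(v).
\end{equation}
This is a likelihood-ratio estimator \cite{Baxter2001} in which $\bar\phi^\dag\xi_t$ replaces the usual discount $\gamma^t$.
These scalars correct the state distribution, a role played by learned weights in \cite{Nachum2019}.
They follow from a forward recursion for the vector $M_t^\dag\bar\phi$.
Apart from evaluating the policy and features, both estimators therefore cost $\oo{d_v+d_w}$ operations per transition.
Algorithm~\ref{alg} applies the recursive momentum of \cite{Cutkosky2019}, in the importance-weighted form of \cite{Huang2020}, to each of them.

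\begin{algorithm}[htb]
\caption{RM-A2C Algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} any $v_{-1}=v_0$; $w_{-1}=0$; $n_{-1}=0$; burn-in $T$; constants from \eqref{eq:q} and \eqref{eq:const}
\For{$k=0,1,\ldots,K-1$}
\State Set $\eta_k=(k+1)^{-2/3}$ and $\alpha_k=(k+2)^{-1/3}/(5L)$
\State Draw $\tau_k$ and continue the trajectory under $\pi_{v_k}$ to obtain $O_k$
\State $w_k=\proj_{R_w}\big[w_{k-1}+g(v_k,w_{k-1};O_k)-(1-\eta_k)g(v_{k-1},w_{k-1};O_k)\big]$
\State $n_k=\proj_{R_h}\big[H(v_k,w_{k-1};O_k)+(1-\eta_k)\big(n_{k-1}-H(v_{k-1},w_{k-1};O_k)\big)\big]$
\State $v_{k+1}=v_k+\alpha_kn_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
We use the following conditions from \cite{Dong2024}.
The Lipschitz condition imposed there on $\pi_v$ itself is not needed.

\begin{assump}\label{as:1}
The policy has a positive density $\pi_v(a|s)$ with respect to a fixed measure, differentiable in $v$.
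For all $s,a,v,v'$,
\[
\norm{\nabla\log\pi_v(a|s)}\le R_\pi,\qquad
\norm{\nabla\log\pi_v(a|s)-\nabla\log\pi_{v'}(a|s)}\le L_\pi'\norm{v-v'} .
\]
\end{assump}

\begin{assump}\label{as:2}
There are $c_0,\lambda>0$ and $\rho\in(0,1)$ such that, for all $v$, $s$, and $t\ge0$,
\[
\normtv{P_v^t(s,\cdot)-\mu_v}\le c_0\rho^t,\qquad \E_{\mu_v}[\phi\phi^\dag]\succeq\lambda I .
\]
\end{assump}

Both assumptions are in force in this subsection.
Taking traces gives $d_w\lambda\le1$.
In stationarity, Cauchy--Schwarz gives $x^\dag\E[\Phi_0]x\ge\beta\lambda\norm{x}^2$, so $w_v^*$ is unique and $\norm{w_v^*}\le R_r/(\beta\lambda)$.

Let $m$ be the least positive integer with $c_0\rho^m\le\lambda/2$, and set
\begin{equation}\label{eq:q}
\kappa=\frac{\beta^2\lambda}{2+8\beta^2m}\le\frac1{10},\qquad
q=(1-\kappa)^{\frac1{4(m+1)}},\qquad
\chi=\frac{(T+1)\sqrt{1+R_\pi^2+L_\pi'}}{1-q},
\end{equation}
\begin{equation}\label{eq:const}
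R_\xi=\frac{2\beta}{(1-q)\sqrt\lambda},\quad
R_w=R_\xi R_r,\quad
R_g=R_\xi(R_r+2R_w),\quad
R_h=R_g\chi,\quad
L=2R_g\chi^2 .
\end{equation}
The letter $C$ denotes constants that depend only on $\gamma,R_r,R_\pi,L_\pi',c_0,\rho,\lambda$.
In particular, $C$ does not depend on $T$, $d_v$, or the size of $\cal A$.
We write $\E_{v,s}$ for the expectation over an infinite trajectory of $\pi_v$ with $s_{-T}=s$.

We first show that the weights decay geometrically, although the stepsize $\beta$ is not tuned to the mixing time.

\begin{lemma}\label{lem:1}
Every trajectory satisfies $\norm{\xi_t}\le2$.
Moreover, $\E_{v,s}\norm{M_t}_F^2\le2q^{4t}/\lambda$ for all $v$, $s$, and $t\ge0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:1}.
\end{IEEEproof}

Lemma~\ref{lem:1} allows us to define
\begin{equation}
U_T(v,s)=\sum_{t\ge0}\E_{v,s}[\xi_tr_t],\qquad J_T(v,s)=\beta\,\bar\phi^\dag U_T(v,s),
\end{equation}
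and it gives $\norm{U_T}\le R_w$ and $|J_T|\le R_w$.
Gradients of these functions are taken in $v$.

\begin{lemma}\label{lem:2}
The function $J_T(\cdot,s)$ is continuously differentiable, and for every $w$,
\begin{align}
\sum_{t\ge0}\E_{v,s}[\delta_t(w)\xi_t]&=U_T(v,s)-w,\label{eq:mean1}\\
\beta\sum_{t\ge0}\E_{v,s}[(\bar\phi^\dag\xi_t)\delta_t(w)\Psi_t(v)]&=\nabla J_T(v,s).\label{eq:mean2}
\end{align}
If the critic is realizable, then $U_T(v,s)=w_v^*$ and $J_T(v,s)=J(v)$ for all $v$, $s$, and $T\ge0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:2}.
\end{IEEEproof}

The last statement is what makes restarts unnecessary: a frame from an arbitrary state estimates the objective defined by $\nu$.
The next lemma provides the moment bounds that recursive momentum requires.

\begin{lemma}\label{lem:3}
Let $O_k$ be generated by any parameter $v_k$ from any first state $s$.
Fix $\norm w\le R_w$ and $\norm{v-v_k}\le1/(2\chi)$.
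Then
\begin{equation}\label{eq:unbiased}
\E[g(v,w;O_k)]=U_T(v,s)-w,\qquad \E[H(v,w;O_k)]=\nabla J_T(v,s),
\end{equation}
and each $G\in\{g,H\}$ satisfies
\begin{equation}\label{eq:moments}
\E\norm{G(v_k,w;O_k)}^2\le R_h^2,\qquad
\E\norm{G(v,w;O_k)-G(v_k,w;O_k)}^2\le L^2\norm{v-v_k}^2 .
\end{equation}
Consequently, $\nabla J_T(\cdot,s)$ is bounded by $R_h$ and is $L$-Lipschitz on $\R^{d_v}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:3}.
\end{IEEEproof}

Without realizability, the means in \eqref{eq:unbiased} depend on the first state.
Fix a state $s^\circ$, abbreviate $U_T(v)=U_T(v,s^\circ)$ and $J_T(v)=J_T(v,s^\circ)$, and measure this dependence by
\begin{equation}
b_T=\sup_{v,s}\max\big\{\norm{U_T(v,s)-U_T(v)},\ \norm{\nabla J_T(v,s)-\nabla J_T(v)}\big\}.
\end{equation}

\begin{lemma}\label{lem:4}
For all $T\ge0$ and $v$, we have $b_T^2\le C\rho^T$ and
\begin{equation}
\norm{U_T(v)-w_v^*}^2+\norm{\nabla J_T(v)-\nabla J(v)}^2\le C(\eapp+\rho^T).
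\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:4}.
\end{IEEEproof}

We can now bound the actor and critic errors together.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for all $T\ge0$ and $K\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\frac1K\sum_{k=0}^{K-1}\E\big[\norm{\nabla J_T(v_k)}^2+\norm{w_k-U_T(v_k)}^2\big]
\le\frac{26R_wL+36R_h^2}{K^{2/3}}+24\,b_T^2K^{4/3}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $e_k=n_k-\nabla J_T(v_k)$, $\Delta_k=w_k-U_T(v_k)$, and $S=\sum_{k<K}\E\norm{n_k}^2$.

\textbf{Step 1: One-frame tracking error.}
The stepsizes and the projection of $n_{k-1}$ give
\begin{equation}\label{eq:drift}
L^2\norm{v_k-v_{k-1}}^2=\frac{\eta_k}{25}\norm{n_{k-1}}^2,\qquad
\norm{v_k-v_{k-1}}\le\frac{R_h}{5L}=\frac1{10\chi}.
\end{equation}
Thus Lemma~\ref{lem:3} applies conditionally on ${\cal F}_k$.
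For $G\in\{g,H\}$, put
\[
Y_k=\eta_kG(v_k,w_{k-1};O_k)+(1-\eta_k)\big[G(v_k,w_{k-1};O_k)-G(v_{k-1},w_{k-1};O_k)\big].
\]
By \eqref{eq:moments} and \eqref{eq:drift}, $\E[\norm{Y_k}^2|{\cal F}_k]\le2\eta_k^2R_h^2+\frac2{25}\eta_k\norm{n_{k-1}}^2$.
By \eqref{eq:unbiased} with $G=H$, the error of $n_k$ before projection is
\[
(1-\eta_k)e_{k-1}+\iota_k+\big(Y_k-\E[Y_k|{\cal F}_k]\big),
\]
where $\iota_k$ is ${\cal F}_k$-measurable and $\norm{\iota_k}\le2b_T$.
With $G=g$, the error of $w_k$ before projection has the same form, with $\Delta_{k-1}$ in place of $e_{k-1}$.
Both targets lie in the respective balls, so projection does not increase the errors.
Convexity gives $\norm{(1-\eta)e+\iota}^2\le(1-\eta)\norm e^2+\norm\iota^2/\eta$.
Hence both $x_k=\E\norm{e_k}^2$ and $x_k=\E\norm{\Delta_k}^2$ obey
\begin{equation}\label{eq:rec}
x_k\le(1-\eta_k)x_{k-1}+\frac{4b_T^2}{\eta_k}+2\eta_k^2R_h^2+\frac{2\eta_k}{25}\E\norm{n_{k-1}}^2 .
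\end{equation}

\textbf{Step 2: Accumulated tracking error.}
We have $\eta_0=1$, and $\eta_k^{-1}-1\le\eta_{k-1}^{-1}-\frac13$ for $k\ge1$.
Divide \eqref{eq:rec} by $\eta_k$ and sum over $k<K$.
Since $\sum_{k<K}\eta_k\le3K^{1/3}$ and $\sum_{k<K}\eta_k^{-2}\le K^{7/3}$, we obtain
\begin{equation}\label{eq:track}
\sum_{k<K}x_k\le18R_h^2K^{1/3}+12b_T^2K^{7/3}+\frac6{25}S .
\end{equation}

\textbf{Step 3: Progress of the actor.}
Smoothness of $J_T$, the bound $L\alpha_k\le\frac15$, and the identity $2\inp{\nabla J_T(v_k),n_k}=\norm{\nabla J_T(v_k)}^2+\norm{n_k}^2-\norm{e_k}^2$ yield
\begin{equation}\label{eq:ascent}
\norm{\nabla J_T(v_k)}^2+\frac45\norm{n_k}^2\le\frac2{\alpha_k}[J_T(v_{k+1})-J_T(v_k)]+\norm{e_k}^2 .
\end{equation}
As in \cite{Levy2021}, we sum by parts using the boundedness of the objective.
Because $|J_T|\le R_w$ and $1/\alpha_k$ increases, the first terms on the right add up to at most $4R_w/\alpha_{K-1}\le26R_wLK^{1/3}$.
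Sum \eqref{eq:ascent}, add $\sum_{k<K}\norm{\Delta_k}^2$ to both sides, take expectations, and apply \eqref{eq:track} twice.
The terms in $S$ can be dropped because $\frac{12}{25}\le\frac45$.
Division by $K$ gives \eqref{eq:upper}.
\end{IEEEproof}

Lemmas~\ref{lem:2} and~\ref{lem:4} turn Theorem~\ref{thm:upper} into a guarantee for $J$ and the optimal critic.

\begin{corollary}\label{cor}
Let ${\cal E}_K=\frac1K\sum_{k<K}\E[\norm{\nabla J(v_k)}^2+\norm{w_k-w_{v_k}^*}^2]$, and suppose Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}
\item If the critic is realizable and $T=0$, then for every $K\ge1$,
\begin{equation}\label{eq:main}
{\cal E}_K\le(26R_wL+36R_h^2)\,K^{-2/3}.
\end{equation}
Moreover, for every $N\ge2/(1-q)$, at most $N$ transitions suffice to return $\hat v$ with $\E\norm{\nabla J(\hat v)}^2\le CN^{-2/3}$.
\item For a general critic and $T=\lceil2\log K/\log(1/\rho)\rceil$,
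\begin{equation}
{\cal E}_K\le C(1+\log K)^2K^{-2/3}+C\eapp .
\end{equation}
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In the first case, Lemma~\ref{lem:2} gives $b_0=0$, $J_0=J$, and $U_0(v)=w_v^*$, which proves \eqref{eq:main}.
Given $N$, take $K=\lfloor(1-q)N/2\rfloor$.
Return a uniformly chosen element of $v_0,\ldots,v_{K-1}$, or return $v_0$ if the budget runs out first.
The sum $\sum_{k<K}\tau_k$ has mean $K/(1-q)\le N/2$ and variance at most $K/(1-q)^2$.
By Chebyshev's inequality, the budget runs out with probability at most $1/K$, which adds at most $R_h^2/K$ to the error.

In the second case, $\rho^T\le K^{-2}$ and $R_wL+R_h^2\le C(T+1)^2$.
The claim follows from \eqref{eq:upper}, Lemma~\ref{lem:4}, and $\norm{x+y}^2\le2\norm x^2+2\norm y^2$.
\end{IEEEproof}

The quantity ${\cal E}_K$ is the one bounded by $\oo{K^{-1/2}}$ in \cite[Corollary~1]{Dong2024}.
In \eqref{eq:main}, neither the stepsizes nor the expected frame length $1/(1-q)$ depend on $K$.
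The improvement comes from the estimator \eqref{eq:H}.
The critic parameter enters it as a control variate, so critic error does not bias the actor.

\subsection{Lower bound}
We next show that the exponent $2/3$ cannot be improved.
For $d\ge1$, let $d_v=4d+1$ and define a class ${\cal M}_d$ as follows.
The states are ${\cal S}=\{0,1\}$ with one-hot features, the actions are ${\cal A}=\R^{d_v}$, the reward is $r(s,a)=s$, and $\nu$ is the point mass at $0$.
The policy $\pi_v$ plays $a=v/\sqrt{d_v}+\zeta$, where $\zeta$ has independent standard logistic coordinates.
The only unknown is a continuous function $p$ with
\begin{equation}
\PP(1|s,a)=p(a)\in[1/4,3/4].
\end{equation}

The $i$th coordinate of the score is $d_v^{-1/2}\tanh((a_i-v_i/\sqrt{d_v})/2)$, so Assumption~\ref{as:1} holds with $R_\pi=L_\pi'=1$.
The chain is stationary after one step, so Assumption~\ref{as:2} holds with $c_0=2$, $\rho=1/2$, and $\lambda=1/4$.
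The critic is realizable.
None of these constants depends on $d$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property.
Let $d\ge1$ and $N\ge d^3$.
Consider any randomized algorithm that samples transitions at $N$ adaptively chosen state-action pairs and returns $\hat v\in\R^{d_v}$.
Then, for some MDP in ${\cal M}_d$, with probability at least $1/2$,
\begin{equation}\label{eq:lower}
\norm{\nabla J(\hat v)}^2\ge\frac{c\,\gamma^2}{d\,(d+\log N)^2}\,N^{-\frac23-\frac2d}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The construction hides all near-stationary points at the ends of long ridges.
Each ridge passes through the same $Q$ narrow gates at random positions, and it is invisible beyond a gate until that gate is located.
The only clue to the next gate is a change of order $1/(dQ)$ in $p$.
Locating one gate then takes order $d^3Q^2$ samples, and locating all of them takes order $(dQ)^3$.
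Hidden paths are an established tool for exact oracles \cite{Vavasis1993,Bubeck2024,Ou2026}, periodic extension is used in \cite{Hollender2025}, and slowing each link of a chain by noise is the idea of \cite{Arjevani2023}.
In an MDP the noise cannot be designed separately from the objective, and the gates are built to handle this restriction.

Take $d=\lceil\log N\rceil$ with $N$ large.
For a universal $c'>0$, Corollary~\ref{cor} and Theorem~\ref{thm:lower} give
\begin{equation}
\frac{c'\gamma^2}{N^{2/3}\log^3N}\ \le\ \inf_{\hat v}\ \sup_{{\cal M}_d}\ \E\norm{\nabla J(\hat v)}^2\ \le\ \frac{C}{N^{2/3}},
\end{equation}
where the infimum is over algorithms that use $N$ transitions.
Thus the minimax sample complexity under Assumptions~\ref{as:1} and~\ref{as:2} with a realizable critic lies between $\Omega(\epsilon^{-3/2}/\log^{9/2}(1/\epsilon))$ and $\oo{\epsilon^{-3/2}}$.
Restarts, off-policy data, and sample reuse can save at most logarithmic factors in the worst case.
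We do not close the logarithmic gap.
The lower bound uses an unbounded action space and does not exclude faster rates with constants that depend on $|{\cal A}|$.
For each fixed $d$, it shows that no exponent above $2/3+2/d$ is possible on ${\cal M}_d$.

\appendices
\section{Proof of Lemma \ref{lem:1}}\label{app:1}
We use an energy inequality that holds on each trajectory, in the spirit of the pathwise analysis of \cite{Lazaric2012}.
Fix $y_0\in\R^{d_w}$, and let $y_t=M_t^\dag y_0$, $u_t=\phi_t^\dag y_t$, and $\psi_t=\phi_t-\gamma\phi_{t+1}$.
Then $y_{t+1}=y_t-\beta u_t\psi_t$, and therefore $\psi_t^\dag y_t=u_t-\gamma u_{t+1}-\beta\gamma u_t\phi_{t+1}^\dag\psi_t$.
Expanding the square gives
\begin{align*}
\norm{y_{t+1}}^2-\norm{y_t}^2
&=-2\beta u_t^2+2\beta\gamma u_tu_{t+1}+\beta^2u_t^2\big(\norm{\phi_t}^2-\gamma^2\norm{\phi_{t+1}}^2\big)\\
&\le-2\beta u_t^2+\beta\gamma(u_t^2+u_{t+1}^2)+\beta^2u_t^2 .
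\end{align*}
Let ${\cal L}_t=\norm{y_t}^2-\beta\gamma u_t^2$.
Since $\beta=1-\gamma$ and $\beta\gamma\le1/4$,
\begin{equation}\label{eq:energy}
{\cal L}_{t+1}\le{\cal L}_t-\beta^2u_t^2,\qquad \tfrac34\norm{y_t}^2\le{\cal L}_t\le\norm{y_t}^2 .
\end{equation}
In particular, $M_t$ has operator norm at most $\sqrt{4/3}$, so $\norm{\xi_t}\le2$.

Next, $|\phi_{t+m}^\dag y_t|\le|u_{t+m}|+2\beta\sum_{j=t}^{t+m-1}|u_j|$.
By Cauchy--Schwarz and \eqref{eq:energy},
\[
(\phi_{t+m}^\dag y_t)^2\le(1+4\beta^2m)\sum_{j=t}^{t+m}u_j^2\le\frac{1+4\beta^2m}{\beta^2}({\cal L}_t-{\cal L}_{t+m+1}).
\]
Condition on the trajectory up to $s_t$, which determines $y_t$ and ${\cal L}_t$.
By Assumption~\ref{as:2}, the left side has conditional mean at least $(\lambda-c_0\rho^m)\norm{y_t}^2\ge\lambda{\cal L}_t/2$.
Hence $\E_{v,s}{\cal L}_{t+m+1}\le(1-\kappa)\E_{v,s}{\cal L}_t$.
Since ${\cal L}_t$ is nonincreasing and $\kappa\le1/10$,
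\[
\E_{v,s}\norm{y_t}^2\le\tfrac43(1-\kappa)^{\frac t{m+1}-1}\norm{y_0}^2\le2q^{4t}\norm{y_0}^2 .
\]
Sum over an orthonormal basis and use $d_w\le1/\lambda$.

\section{Proof of Lemma \ref{lem:2}}\label{app:2}
By \eqref{eq:weights}, $\xi_t(\phi_t-\gamma\phi_{t+1})^\dag=M_t-M_{t+1}$.
Thus
\[
\sum_{t<j}\delta_t(w)\xi_t=\sum_{t<j}\xi_tr_t-w+M_jw .
\]
Taking expectations and letting $j\to\infty$ proves \eqref{eq:mean1}, by Lemma~\ref{lem:1}.

For fixed $w$, the variable $X=(\bar\phi^\dag\xi_t)\delta_t(w)$ is a bounded function of the first $T+t+1$ transitions and does not involve $v$.
For any reference parameter $v_k$, we have $\E_{v,s}[X]=\E_{v_k,s}[\omega_t(v)X]$.
The gradient $\nabla\omega_t=\omega_t\Psi_t$ is continuous and locally bounded in $v$, uniformly over trajectories.
Hence $\E_{v,s}[X]$ has the continuous gradient $\E_{v,s}[X\Psi_t(v)]$.
By Lemma~\ref{lem:1} and $\norm{\Psi_t}\le(T+t+1)R_\pi$, the series of these gradients converges uniformly in $v$.
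We may therefore multiply \eqref{eq:mean1} by $\beta\bar\phi^\dag$ and differentiate term by term, which proves \eqref{eq:mean2}.

If the critic is realizable, the Bellman equation says that $\delta_t(w_v^*)$ has mean zero given the trajectory up to $s_t$.
That part of the trajectory determines $\xi_t$.
So every term of \eqref{eq:mean1} vanishes at $w=w_v^*$.
This gives $U_T(v,s)=w_v^*$ and $J_T(v,s)=\beta\bar\phi^\dag w_v^*=J(v)$.

\section{Proof of Lemma \ref{lem:3}}\label{app:3}
Regard the frame as the beginning of an infinite trajectory of $\pi_{v_k}$ that is independent of $\tau_k$.
With $A_t=\mathbf 1\{\tau_k>t\}q^{-t}\delta_t(w)\xi_t$, we have
\[
g=\sum_{t\ge0}\omega_t(v)A_t,\qquad H=\beta\sum_{t\ge0}(\bar\phi^\dag A_t)\,\omega_t(v)\Psi_t(v).
\]
Independence, Lemma~\ref{lem:1}, and $|\delta_t(w)|\le R_r+2R_w$ give
\begin{equation}\label{eq:At}
(\E\norm{A_t}^2)^{1/2}\le(1-q)R_g\,q^{3t/2}/\sqrt2 .
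\end{equation}

Put $\Delta=\norm{v-v_k}$ and $\chi_t=(t+1)(1-q)\chi$.
Then $\chi_t\ge(T+t+1)\sqrt{1+R_\pi^2+L_\pi'}\ge1$.
Assumption~\ref{as:1} gives $\norm{\Psi_t}\le\chi_t$ and
\[
|\log\omega_t(v)|\le(T+t+1)R_\pi\Delta\le(t+1)(1-q)/2 .
\]
Since $1-q\le\log(1/q)$ and $q\ge1/2$, it follows that $\max\{1,\omega_t(v)\}\le\sqrt2\,q^{-t/2}$.
Now use $|\omega-1|\le\max\{1,\omega\}|\log\omega|$ and $\norm{\Psi_t(v)-\Psi_t(v_k)}\le(T+t+1)L_\pi'\Delta$ to obtain
\begin{align*}
\max\{\omega_t(v),\ \norm{\omega_t(v)\Psi_t(v)}\}&\le\sqrt2\,q^{-t/2}\chi_t,\\
\max\{|\omega_t(v)-1|,\ \norm{\omega_t(v)\Psi_t(v)-\Psi_t(v_k)}\}&\le\sqrt2\,q^{-t/2}\chi_t^2\Delta .
\end{align*}
By \eqref{eq:At} and Minkowski's inequality, the square roots of the two expectations in \eqref{eq:moments} are at most
\[
(1-q)R_g\sum_{t\ge0}q^t\chi_t=R_h
\qquad\text{and}\qquad
(1-q)R_g\Delta\sum_{t\ge0}q^t\chi_t^2=(1+q)R_g\chi^2\Delta\le L\Delta .
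\]

The same bounds justify taking expectations term by term.
The factor $\mathbf 1\{\tau_k>t\}q^{-t}$ has mean one, and $\omega_t(v)$ changes $\E_{v_k,s}$ into $\E_{v,s}$.
Lemma~\ref{lem:2} then gives \eqref{eq:unbiased}.
By Jensen's inequality, $\nabla J_T(\cdot,s)$ is bounded by $R_h$ and is $L$-Lipschitz between points at distance at most $1/(2\chi)$.
Subdividing a segment extends this to all pairs of points.

\section{Proof of Lemma \ref{lem:4}}\label{app:4}
\subsection{Analysis of the Dependence on the First State}
The Markov property gives $U_t(v,\cdot)=P_v^tU_0(v,\cdot)$ for every burn-in length $t$.
With $\bar U(v)=\int U_0(v,s)\mu_v(ds)$, Assumption~\ref{as:2} yields
\begin{equation}\label{eq:forget}
\norm{U_t(v,s)-\bar U(v)}\le c_0R_w\rho^t .
\end{equation}
Let $h_t(v,s)=J_t(v,s)-J_t(v,s^\circ)$.
Then $|h_t|\le C\rho^t$, and $\nabla h_t$ is $C(t+1)^2$-Lipschitz by Lemma~\ref{lem:3}.
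Lemma~\ref{lem:interp} in Appendix~\ref{app:support} gives $\norm{\nabla h_t}\le C(t+1)\rho^{t/2}$.

We next show that $J_T$ is smooth uniformly in $T$.
Differentiate $J_{t+1}(v,\cdot)=P_vJ_t(v,\cdot)$, use that the score has mean zero, and iterate.
The result is
\begin{equation}\label{eq:unroll}
\nabla J_T(v,\cdot)=P_v^T\nabla J_0(v,\cdot)+\sum_{t<T}P_v^{T-1-t}p_t(v,\cdot),\qquad
p_t(v,s)=\E[h_t(v,s')\nabla\log\pi_v(a|s)],
\end{equation}
where $a\sim\pi_v(\cdot|s)$ and $s'\sim\PP(\cdot|s,a)$.
Assumption~\ref{as:1} implies $\normtv{\pi_v(\cdot|s)-\pi_{v'}(\cdot|s)}\le R_\pi\norm{v-v'}$.
Hence $\norm{p_t}\le C\rho^t$, and $p_t$ is Lipschitz in $v$ with constant
\[
(R_\pi^2+L_\pi')\sup|h_t|+R_\pi\sup\norm{\nabla h_t}\le C(t+1)\rho^{t/2}.
\]
Since $P_v-P_{v'}$ annihilates constant functions, $P_v^j-P_{v'}^j=\sum_{i<j}P_{v'}^{j-1-i}(P_v-P_{v'})(P_v^i-\mu_v)$.
Therefore $\normtv{P_v^j(s,\cdot)-P_{v'}^j(s,\cdot)}\le c_0R_\pi\norm{v-v'}/(1-\rho)$ for all $j$.
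So the first term in \eqref{eq:unroll} is $C$-Lipschitz, and the $t$th summand is $C(t+1)\rho^{t/2}$-Lipschitz.
These constants are summable, so $\nabla J_T(\cdot,s)$ is $C$-Lipschitz.
Applying Lemma~\ref{lem:interp} again gives $\norm{\nabla h_T}^2\le C\rho^T$.
Together with \eqref{eq:forget}, this proves $b_T^2\le C\rho^T$.

\subsection{Analysis of the Approximation Error}
Let $\varepsilon_v=V_v-\phi^\dag w_v^*$.
By the Bellman equation, the mean of $\delta_t(w_v^*)$ given the trajectory up to $s_t$ is $(\varepsilon_v-\gamma P_v\varepsilon_v)(s_t)$.
This function has $L^2(\mu_v)$ norm at most $2\eapp$.
Integrate \eqref{eq:mean1}, with $T=0$ and $w=w_v^*$, over $s\sim\mu_v$.
Cauchy--Schwarz and Lemma~\ref{lem:1} give $\norm{\bar U(v)-w_v^*}\le2R_\xi\eapp$.
Also $|J(v)-\beta\bar\phi^\dag w_v^*|\le\eapp$.
With \eqref{eq:forget}, we get
\[
\norm{U_T(v)-w_v^*}+|J_T(v)-J(v)|\le C(\eapp+\rho^T).
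\]
Since $\eapp\le R_r/\beta+R_r/(\beta\lambda)\le C$, the bound on $\norm{U_T(v)-w_v^*}^2$ follows.

Finally, $\nabla J(v)=\beta\sum_t\gamma^t\E[r_t\sum_{j=0}^t\nabla\log\pi_v(a_j|s_j)]$ with $s_0\sim\nu$.
The $t$th expectation is $R_r(t+1)^2(R_\pi^2+L_\pi')$-Lipschitz in $v$, so $\nabla J$ is $C$-Lipschitz.
Lemma~\ref{lem:interp} applied to $J_T-J$ completes the proof.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In this appendix, $|\cdot|$ denotes the $\ell_1$ norm and $t$ is a real coordinate.
Set
\begin{equation}
Q=\lceil N^{1/3}/d\rceil,\qquad D=18(50N)^{1/d},\qquad \ell=128D,\qquad t_j=j\ell,\qquad \Lambda=4t_{Q+1}.
\end{equation}
The MDP is indexed by \emph{keys} $X_1,\ldots,X_Q\in\R^d$ with $|X_j|\le D$.
We put $X_{-1}=X_0=0$.

Call $x$ a \emph{steep point} of a Lipschitz function $F$ if there is a vector $u$ with $|u|\le5$ such that
\begin{equation}
\inp{\nabla F(x'),u}\ge\tfrac12\qquad\text{for almost every $x'$ with }|x'-x|\le1 .
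\end{equation}
This is a quantitative failure of stationarity in the sense of \cite{Goldstein1977}.
The functions $F$ and $-F$ have the same steep points.
The functions constructed below are continuous and piecewise affine.
Almost everywhere, the gradient of a maximum or minimum of such functions is the gradient of a member that attains it.

\subsection{Construction of the Ridge}
Write $x=(t,z)\in\R^{2d+1}$ with $z=(z^0,z^1)\in\R^d\times\R^d$.
Superscripts are read modulo $2$.
Define a continuous path $Z:\R\to\R^{2d}$ that vanishes for $t\le\ell/4$.
For $1\le j\le Q$, the block $Z^j$ moves linearly from $X_{j-2}$ to $X_j$ on $[t_j-3\ell/4,\,t_j-\ell/4]$.
Each block is constant at all other times.
Then $|Z|\le2D$, the speed of $Z$ is at most $1/32$, and $Z^Q(t)=X_Q$ for $t\ge t_Q$.
Since $Z^j=X_j$ on $[t_j-\ell/4,\,t_{j+1}+\ell/4]$,
\begin{equation}\label{eq:path}
|Z^j(t)-X_j|\le\tfrac1{32}(t-t_{j+1}-2)_+\qquad\text{for }t\ge t_j-1 .
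\end{equation}
The gates and their combined penalty are
\begin{align}
W_j(x)&=\min\big\{t-t_j,\ |z^j-X_j|-8-\tfrac1{16}(t-t_{j+1}-1)_+\big\},\\
W(x)&=\max\{0,\ W_1(x),\ldots,W_Q(x),\ t-t_{Q+1}\}.
\end{align}
Define
\begin{equation}
F_0(x)=-|x|,\qquad F_1(x)=150+2t-16|z-Z(t)|-\Lambda W(x),\qquad F=\max\{F_0,F_1\},\qquad B=F-F_0 .
\end{equation}

We have $2t+|t|\le3t_{Q+1}+3W$, $|z|\le|z-Z(t)|+2D$, and $153+2D\le t_{Q+1}$.
Consequently,
\begin{equation}\label{eq:height}
F_1-F_0\le(\Lambda-3)(1-W)-15|z-Z(t)| .
\end{equation}
For $t\le0$ we also have $F_1-F_0\le150+t$.
These inequalities imply
\begin{equation}\label{eq:support}
0\le B\le\Lambda,\qquad B(x)=0\quad\text{if }W(x)\ge1\text{ or }\norm x_\infty\ge\Lambda .
\end{equation}
With respect to $|\cdot|$, the function $W$ is $1$-Lipschitz, so $B$ is $(\Lambda+17)$-Lipschitz.

\begin{lemma}\label{lem:ridge}
Every $x=(t,z)$ with $|z^Q-X_Q|\ge4$ is a steep point of $F$.
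\end{lemma}
\begin{IEEEproof}
For $i\in\{0,1\}$, let $\Delta^i=|Z^i(t)-z^i|$.
Put $e^i=(Z^i(t)-z^i)/\Delta^i$ if $\Delta^i\ge4$, and $e^i=0$ otherwise.
Let $e=(e^0,e^1)$, and let $\tilde x=(\tilde t,\tilde z)$ range over the ball $|\tilde x-x|\le1$.
If $e^i\ne0$, convexity shows that for any $Y\in\R^d$, the derivative of $|\cdot-Y|$ at $\tilde z^i$ along $e^i$ is at most
\begin{equation}\label{eq:convex}
\frac{|\tilde z^i-z^i+Z^i(t)-Y|-|\tilde z^i-Y|}{\Delta^i}.
\end{equation}
For $Y=Z^i(\tilde t)$, this is at most $(1-(\Delta^i-1))/\Delta^i\le-1/2$.
So if $e\ne0$, the function $|z-Z(t)|$ has derivative at most $-1/2$ along $(0,e)$ on the ball.

Suppose $W_j(\tilde x)\ge0$.
Then $t\ge t_j-1$ and $\tilde\Delta:=|\tilde z^j-X_j|\ge8+\frac1{16}(t-t_{j+1}-2)_+$.
By \eqref{eq:path}, $1+|Z^j(t)-X_j|\le\tilde\Delta/2$.
Hence $4\le\tilde\Delta/2\le\Delta^j\le3\tilde\Delta/2$.
Thus $e^j\ne0$, and \eqref{eq:convex} with $Y=X_j$ is at most $-1/3$.
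Along $(-3,e)$, the two members of $W_j$ then have derivatives $-3$ and at most $-\frac13+\frac3{16}<0$.
We draw two conclusions.
The derivative of $W$ along $(-3,e)$ is nonpositive on the ball, and if $e=0$, then every $W_j$ is negative on the ball.

There are four cases.
\begin{enumerate}
\item $t<-1$.
On the ball, $\tilde t<0$, $W=0$, and $Z=0$.
Along $u=(1,0)$, the derivatives of $F_0$ and $F_1$ are $1$ and $2$.
\item $t\ge-1$ and $e=0$.
Since $|z^Q-Z^Q(t)|<4$, the hypothesis forces $t<t_Q$.
So $W=0$ on the ball.
Also $|\tilde z-Z(\tilde t)|\le9$, so $F_1\ge150-4-144>0\ge F_0$.
Along $u=(1,0)$, the derivative of $F=F_1$ is at least $2-16/32$.
\item $|t|\le1$ and $e\ne0$.
On the ball, $W=0$ and $Z=0$.
Along $u=(0,e)$, the derivatives of $F_0$ and $F_1$ are at least $1/2$ and $8$.
\item $t>1$ and $e\ne0$.
Along $u=(-3,e)$, the derivative of $F_0$ is at least $3-2=1$.
That of $F_1$ is at least $-6-48/32+8=1/2$.
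\end{enumerate}
In each case $|u|\le5$.
\end{IEEEproof}

\subsection{Construction of the MDP}
The objective must be bounded, while the algorithm may return any point of $\R^{d_v}$.
We therefore start from a periodic function and insert the ridge at each of its maxima, minima, and saddle points.

Let $f_0(y)=\sum_{i=1}^{d_v}{\rm dist}(y_i,12\Lambda\mathbb Z)$.
Partition $\R^{d_v}$ into the cells $y^\circ+[-3\Lambda,3\Lambda)^{d_v}$ with $y^\circ\in(6\Lambda\mathbb Z)^{d_v}$.
On a cell, $f_0(y)=f_0(y^\circ)+\sum_i\sigma_i|y_i-y_i^\circ|$ with signs $\sigma_i\in\{\pm1\}$.
Since $d_v=4d+1$, some $2d+1$ coordinates share a sign $\sigma$.
Fix such a set of coordinates for each cell, independently of the keys.
Let $x(y)$ consist of these coordinates of $y-y^\circ$, and let $\bar x(y)$ consist of the others.
Define
\begin{equation}\label{eq:f}
f(y)=f_0(y)-\sigma\big[B(x(y))-\tfrac12(\norm{\bar x(y)}_\infty-2)_+\big]_+ .
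\end{equation}
By \eqref{eq:support}, the second term vanishes when $\norm{y-y^\circ}_\infty\ge2\Lambda+2$.
Thus $f$ is continuous and $2\Lambda$-Lipschitz for $|\cdot|$, and $|f|\le7\Lambda d_v$.

\begin{lemma}\label{lem:periodic}
If $x(y)=(t,z)$ satisfies $|z^Q-X_Q|\ge4$, then $y$ is a steep point of $f$.
\end{lemma}
\begin{IEEEproof}
Suppose first that $|y_i-y_i^\circ|\ge3\Lambda-2$ for some $i$.
On the unit ball around $y$, coordinate $i$ stays at distance at least $3\Lambda-3$ from $6\Lambda\mathbb Z$.
There $f=f_0$, and $\partial_if$ is constant and equal to $\pm1$.

Otherwise the ball lies in one cell.
Suppose some coordinate of $\bar x(y)$ exceeds $1$ in absolute value.
Along that coordinate, $f_0$ has constant slope $\pm1$ on the ball, and the second term of \eqref{eq:f} has slope at most $1/2$ in absolute value.
So $y$ is steep.

In the remaining case, $\norm{\bar x}_\infty\le2$ on the ball.
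There $f$ equals $-\sigma F(x)$ plus a function of $\bar x$, and Lemma~\ref{lem:ridge} applies.
\end{IEEEproof}

The MDP associated with the keys is given by
\begin{equation}
p(a)=\tfrac12+\theta f(\varsigma a),\qquad \theta=\frac1{28\Lambda d_v},\qquad \varsigma=\frac1{2\log(44\Lambda\cdot4^{d_v})}.
\end{equation}
It belongs to ${\cal M}_d$, and $J(v)=\gamma/2+\gamma\theta\,\E[f(y+\varsigma\zeta)]$ with $y=\varsigma v/\sqrt{d_v}$.
The logistic density is at most $e^{-|\zeta_i|}$, so $\E e^{|\zeta_i|/2}\le4$.
Markov's inequality gives $\Pr(|\varsigma\zeta|>1)\le1/(44\Lambda)$.
If $y$ is steep with direction $u$, then
\[
\E\inp{\nabla f(y+\varsigma\zeta),u}\ge\frac12-\frac{\frac12+10\Lambda}{44\Lambda}\ge\frac14 .
\]
We may differentiate under the expectation because $f$ is Lipschitz and $\zeta$ has a density.
Since $\norm u\le5$,
\begin{equation}\label{eq:grad}
\norm{\nabla J(v)}\ge\frac{\gamma\theta\varsigma}{20\sqrt{d_v}}\qquad\text{whenever $\varsigma v/\sqrt{d_v}$ is a steep point of $f$.}
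\end{equation}

\subsection{Analysis of the Information in the Samples}
The transition law does not depend on the state.
An algorithm is therefore an adaptive sequence of $N$ queries $a$, each answered by a Bernoulli variable with mean $p(a)$.
We treat $\hat v/\sqrt{d_v}$ as query number $N+1$, which receives no reply.

A query determines $x=(t,z)=x(\varsigma a)$ independently of the keys.
By \eqref{eq:f}, $p(a)=\Gamma_a(B(x))$ for a $\theta$-Lipschitz map $\Gamma_a:[0,\Lambda]\to[1/4,3/4]$ that does not depend on the keys.
Say that the query \emph{hits} $j\in\{1,\ldots,Q\}$ if $|z^j-X_j|\le9$.
Its \emph{zone} is the least $i\in\{1,\ldots,Q\}$ with $t<t_i+1$, or $Q+1$ if there is none.
The construction has three properties.
\begin{enumerate}
\item[(P1)] In zone $i\le Q$, the value $B(x)$ depends on the keys only through $X_1,\ldots,X_i$.
Indeed, $W_j<0$ for $j>i$, and $Z$ has not started to move toward $X_{i+1}$.
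\item[(P2)] In zone $i\ge2$, we have $B(x)=0$ unless the query hits $i-1$.
Indeed, if $t\le t_i+1$ and there is no such hit, then $W_{i-1}\ge1$.
If $t>t_i+1$, then $i=Q+1$ and $W\ge1$.
In both cases \eqref{eq:support} applies.
\item[(P3)] For $i\le Q$, there is a function $B_i^\circ$ on zone $i$, with values in $[0,\Lambda]$ and depending only on $X_1,\ldots,X_{i-1}$, such that $|B(x)-B_i^\circ(x)|\le16D$ whenever the query does not hit $i$.
To define it, replace $W_i$ by $t-t_i$ and replace $X_i$ by $0$ in $Z$.
Without a hit, $t-t_i<1<|z^i-X_i|-8$, so the first replacement changes nothing.
The second moves $Z(t)$ by at most $D$.
Inequality \eqref{eq:height} remains valid after both.
\end{enumerate}

Draw the keys independently and uniformly from the $\ell_1$ ball of radius $D$.
A query chosen independently of $X_j$ hits $j$ with probability at most
\begin{equation}
\varpi=(9/D)^d=2^{-d}/(50N).
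\end{equation}

\begin{lemma}\label{lem:info}
With these random keys, query $N+1$ hits $Q$ with probability less than $1/2$.
\end{lemma}
\begin{IEEEproof}
\textbf{Step 1: An auxiliary experiment.}
Keep a counter $j$, initially $1$.
When a query arrives, increase $j$ repeatedly as long as $j\le Q$ and the query hits $j$.
Then reply with mean $\Gamma_a(B(x))$ if the zone is at most the updated counter, and with mean $\Gamma_a(0)$ otherwise.
Couple this experiment with the true one by using the same keys, the same seed of the algorithm, and the same uniform variables to generate replies.
Until the last sentence of the proof, all events refer to the auxiliary experiment.

Call a query that arrives at counter value $j$ \emph{lucky} if it hits an index $i>j$, where $i$ is either $Q$ or its zone minus one.
By (P1), the experiment uses only $X_1,\ldots,X_j$ as long as the counter is at most $j$.
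So, given the counter value $j$ on arrival and the query, each later key is still uniform.
Hence some query is lucky with probability at most $2(N+1)\varpi\le1/25$.

Suppose that no query is lucky.
By (P2), the true and auxiliary means can differ only if the zone $i$ exceeds the updated counter and the query hits $i-1$.
The query does not hit the updated counter, so $i-1$ would exceed it, and the query would be lucky.
Thus the two experiments coincide.
If, in addition, query $N+1$ hits $Q$, then the counter is at least $Q$ on its arrival and ends at $Q+1$.

\textbf{Step 2: The cost of one key.}
Let $N_0=2d^3Q^2$.
Call stage $j\le Q$ \emph{short} if the counter passes from $j$ to $j+1$ after at most $N_0$ replies have been given at value $j$.
Condition on $X_1,\ldots,X_{j-1}$, the seed, and the history up to the moment when the counter reaches $j$.
The key $X_j$ is still uniform.

Consider the reference continuation that answers all remaining queries, including a pending one, using $B$ in zones below $j$, $B_j^\circ$ in zone $j$, and $0$ in later zones.
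Its queries are independent of $X_j$, so one of them hits $j$ with probability at most $(N+1)\varpi$.

Stop both continuations at the first query that hits $j$, after $N_0$ replies, or when the budget ends, whichever comes first.
Given $X_j$, the stopped replies determine whether the stage is short.
Each of them answers a query that does not hit $j$.
By (P3), its mean differs from the reference mean by at most
\[
16D\theta=\frac1{896\,d_v(Q+1)}\le\frac1{8dQ}.
\]
The reference mean lies in $[1/4,3/4]$.
Under the reference law, the likelihood ratio of one reply therefore has conditional second moment at most $1+\frac{16}3(8dQ)^{-2}$.
By iterated expectation, the likelihood ratio of the stopped replies has second moment at most
\[
\exp\Big(\frac{N_0}{12d^2Q^2}\Big)=e^{d/6}\le2^d .
\]
Cauchy--Schwarz, applied jointly over $X_j$ and the replies, now gives
\[
\Pr(\text{stage $j$ is short})\le\sqrt{2^d(N+1)\varpi}\le1/5 .
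\]

\textbf{Step 3: The cost of all keys.}
There are only $N\le QN_0/2$ replies.
If the counter reaches $Q+1$, then at least $Q/2$ stages are short.
By Markov's inequality, this has probability at most $2/5$.
With Step 1, the last query of the true experiment hits $Q$ with probability at most $2/5+1/25<1/2$.
\end{IEEEproof}

By Lemma~\ref{lem:info}, there is a fixed choice of keys for which the last query does not hit $Q$ with probability at least $1/2$.
On that event, Lemma~\ref{lem:periodic} shows that \eqref{eq:grad} holds at $\hat v$.
Since $N\ge d^3$, we have $d_v(Q+1)\le15N^{1/3}$.
Also $D\le900N^{1/d}$ and $\Lambda=512D(Q+1)$.
Hence, with universal constants, $1/\theta=\oo{N^{1/3+1/d}}$ and $1/\varsigma=\oo{d+\log N}$.
Squaring \eqref{eq:grad} and using $d_v\le5d$ proves \eqref{eq:lower}.

\section{Supporting Lemma}\label{app:support}
The following Landau-type inequality is standard.
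\begin{lemma}\label{lem:interp}
If $h:\R^{d_v}\to[-A,A]$ has an $L_h$-Lipschitz gradient with $L_h>0$, then $\norm{\nabla h(v)}^2\le4AL_h$ for all $v$.
\end{lemma}
\begin{IEEEproof}
Smoothness gives $2A\ge h(v+\nabla h(v)/L_h)-h(v)\ge\norm{\nabla h(v)}^2/(2L_h)$.
\end{IEEEproof}

\end{document}
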